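# One Rank-One Perturbation Proves the Guarantee for Single-Pass Graph Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2023) bound the error of a linear classifier on node embeddings that minimize their single-pass graph contrastive loss. Their proof uses a concentration theorem, a theorem on inner products, and a guarantee of HaoChen et al. (2021), which in turn rests on the Eckart–Young–Mirsky theorem. This raises a question: *how much of that chain does the bound need?* We replace the chain with one rank-one perturbation of the embedding and one orthogonal projection of the labels. The only theorem we assume is the spectral theorem for symmetric matrices. The resulting bound is deterministic, has no concentration term, and holds at every local minimizer. The original statement admits several readings. We specify the one we prove and give counterexamples to the natural alternatives.

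## 1 Introduction

Single-pass graph contrastive learning (SP-GCL) pairs each node with the nodes whose embeddings are closest to its own. These positive pairs form a *transformed graph*. The main theorem of Wang et al. (2023, Theorem 3) states that a $K$-dimensional minimizer $\mathbf Z^*$ of the contrastive loss admits a linear classifier $\mathbf B^*$ with $\|\mathbf B^*\|_F\le 1/(1-\lambda_K)$ such that, with probability at least $1-\delta'$,

$$
\mathbb E_{v_i}\big\|\vec y_i-\mathbf B^{*\top}\mathbf Z_i^*\big\|_2^2
\le \frac{\bar\phi}{\lambda_{K+1}}
+c^2R^2C_{degree}\frac{\sqrt{2\ln(2/\delta')}}{\lambda_{K+1}}\sum_{k=1}^K\|\mathbf w_k\|_2^2. \tag{1}
$$

Here $1-\bar\phi$ is the edge homophily of the transformed graph, and the $\lambda_k$ are its normalized Laplacian eigenvalues. The second term is nonnegative and depends on the encoder and the input graph.

The published argument passes through the exact solution of a low-rank approximation problem and then through probabilistic estimates for the encoder. We ask:

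> *Can the guarantee be read off directly from the fact that no small change of the embedding lowers the loss?*

It can, and changes of rank one suffice. Our contributions are:

- **A short, self-contained proof.** It occupies Appendix A and invokes no result on contrastive learning, concentration or low-rank approximation.
- **A stronger conclusion.** We prove (1) without its second term, with probability one, and with $\|\mathbf B^*\|_F\le(1-\lambda_K)^{-1/2}$. Local minimality is enough.
- **A precise statement.** Section 3 fixes the conventions of the theorem, and Appendix B shows what fails when they are changed.

## 2 Related Work

**Guarantees for contrastive learning.** The closest earlier work is HaoChen et al. (2021). They introduced the spectral contrastive loss, rewrote it as a matrix factorization objective, and proved an error bound of the form $\bar\phi/\lambda_{K+1}$. Their proof identifies the global minimizers through the theorem of Eckart and Young (1936). It then approximates each class indicator in an eigenbasis by a Rayleigh quotient estimate, and converts the coefficients into a classifier. Wang et al. (2023) import this result as their Lemma 3, and Wang et al. (2022) give an earlier form of the graph guarantee. Later analyses follow the same class-by-class route (Zhang et al., 2025, Lemmas B.1–B.2). It is the simplest earlier proof we know.

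**Geometry of matrix factorization.** Testing a critical point against a direction it has left out is a classical idea, going back at least to Baldi and Hornik (1989). For symmetric factorization, see Chi et al. (2019, Section 3.2) and Zhang, Qu and Wright (2020, Appendix A). Our perturbation comes from this literature. Our final inequality is a basis-free form of the estimate of HaoChen et al., which is also familiar from spectral clustering (Peng et al., 2015). We claim neither idea as new. Our contribution is to show that a few lines of each give the whole guarantee.

## 3 Preliminary

**Notation.** The nodes $v_1,\dots,v_N$ have labels $y_i\in\{1,\dots,r\}$ with one-hot vectors $\vec y_i$. An embedding is a matrix $\mathbf Z\in\mathbb R^{N\times K}$ with rows $\mathbf Z_i^\top$, where $1\le K<N$. A classifier is a matrix $\mathbf B\in\mathbb R^{K\times r}$. Expectations over nodes are uniform, and $\langle\mathbf P,\mathbf Q\rangle=\operatorname{tr}(\mathbf P^\top\mathbf Q)$.

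The second term of (1) refers to the encoder $\mathbf Z=\sigma(\mathbf D^{-1}\mathbf A\mathbf X\mathbf W)$ on the input graph with self-loops. The $\mathbf w_k$ are the columns of $\mathbf W$, and $R$ bounds the feature norms. The activation is homogeneous of degree $\tau$ with $\sigma(q)\le cq$, and $C_{degree}=\mathbb E_{v_i}D_{ii}^{1-2\tau}$. None of these quantities enters our proof.

**Transformed graph and loss.** Each node $v_i$ has a set $S^i_{pos}$ of $K_{pos}$ positive nodes, chosen in SP-GCL by cosine similarity. Put $\widehat{\mathbf A}_{ij}=1$ if $v_j\in S^i_{pos}$, and $\widehat{\mathbf A}_{ij}=0$ otherwise. Wang et al. treat this graph as undirected and $K_{pos}$-regular, and so do we. Its normalized adjacency matrix and Laplacian are

$$
\mathbf M=\widehat{\mathbf A}/K_{pos},\qquad \mathbf L=\mathbf I-\mathbf M.
$$

Since $\mathbf x^\top\mathbf L\mathbf x=\frac12\sum_{i,j}\mathbf M_{ij}(x_i-x_j)^2$, the eigenvalues of $\mathbf L$ satisfy $0=\lambda_1\le\dots\le\lambda_N$. The loss, and the fraction of positive pairs with different labels, are

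$$
\mathcal L(\mathbf Z)=-\frac2N\sum_{i,j}\mathbf M_{ij}\mathbf Z_i^\top\mathbf Z_j+\frac1{N^2}\sum_{i,j}(\mathbf Z_i^\top\mathbf Z_j)^2,
\qquad
\bar\phi=\frac1N\sum_{i,j}\mathbf M_{ij}\,\mathbb 1[y_i\ne y_j]. \tag{2}
$$

**Reading of the original statement.** Three points need to be fixed.

1. *The quantity $1-\bar\phi$ is the edge homophily of the transformed graph.* This is the meaning given in the remark after Theorem 2 of Wang et al. Their displayed formula divides by $N^2$ instead of the number of positive pairs, and their appendix also describes $\bar\phi$ as an expectation over the data. Either variant makes (1) false (Appendix B.1).
2. *The loss is minimized over all embeddings.* Their proof uses this when it applies their Lemma 3 to the fixed transformed graph, and Wang et al. (2022) state it explicitly. The minimizer may be the output of a network. Optimality among network outputs alone does not imply (1) (Appendix B.2).
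3. *The eigenvalues satisfy $\lambda_K<1$ and $\lambda_{K+1}>0$.* Otherwise the stated bounds are negative or undefined. Reading the norm bound as $+\infty$ when $\lambda_K=1$ makes (1) false (Appendix B.3).

## 4 Theoretical Analyses

We first record what a rank-one perturbation says about a minimizer (Lemma 1), and then state the guarantee (Theorem 1). The complete proofs are in Appendix A.

### 4.1 Analysis of Minimizers

**Lemma 1 (Rank-One Test).** *Let $\mathbf Z^*$ be a local minimizer of $\mathcal L$. Put $\mathbf F=\mathbf Z^*/\sqrt N$, and let $V$ be the column space of $\mathbf F$. Then:*

*(i) $\mathbf M\mathbf F=\mathbf F(\mathbf F^\top\mathbf F)$.*

*(ii) $\mathbf u^\top\mathbf M\mathbf u\le\|\mathbf F\mathbf a\|_2^2$ for all unit vectors $\mathbf u\in V^\perp$ and $\mathbf a\in\mathbb R^K$.*

**Remark.** Part (i) says that averaging over positive pairs preserves the learned space. Part (ii) says that no omitted direction is smoother on the transformed graph than a learned one. They come from the linear and quadratic terms of a single expansion (Appendix A.1).

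### 4.2 Guarantee for the Linear Classifier

**Theorem 1.** *Suppose $\lambda_K<1$, and let $\mathbf Z^*$ be a local minimizer of $\mathcal L$. For every labeling, the least-squares classifier $\mathbf B^*$ satisfies*

$$
\|\mathbf B^*\|_F^2\le\frac1{1-\lambda_K},
\qquad
\lambda_{K+1}\,\mathbb E_{v_i}\big\|\vec y_i-\mathbf B^{*\top}\mathbf Z_i^*\big\|_2^2\le\bar\phi. \tag{3}
$$

**Remark.** Theorem 1 implies the theorem of Wang et al. A global minimizer is a local one, and $(1-\lambda_K)^{-1/2}\le(1-\lambda_K)^{-1}$ because $0\le\lambda_K<1$. The second term of (1) is nonnegative, and (3) holds for every realization of the data. Hence (1) holds with probability one. No gap between $\lambda_K$ and $\lambda_{K+1}$ is needed, and the error bound in (3) can be attained (Appendix B.1).

**Remark.** SP-GCL reselects the positive sets as the embedding changes. If $\mathbf Z^*$ has nonzero rows and no tie at the top-$K_{pos}$ cutoff, these sets are constant near $\mathbf Z^*$. Such a minimizer of the loss with reselection is therefore a local minimizer for its own transformed graph. This is the only optimality that Theorem 1 requires.

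## 5 Connection with Existing Proofs

The table compares the ingredients of the three arguments.

| Step | Wang et al. (2023) | HaoChen et al. (2021) | This paper |
|---|---|---|---|
| Structure of a minimizer | Eckart–Young–Mirsky | Eckart–Young–Mirsky | One expansion and an eigenvalue count |
| Error bound | Imported | Eigenbasis expansion of each class indicator | One projection for all classes |
| Norm bound | Imported | Change of basis from eigenvectors to the embedding | The same projection |
| Further input | Concentration and inner-product theorems | None | None |

Both earlier proofs cite a description of *all* best positive semidefinite approximations of rank at most $K$. Our proof derives what it needs about the minimizer, and it never selects eigenvectors or tracks a rotation between bases.

It also reproves the imported guarantee. Let positive pairs have a symmetric distribution $(p_{ij})$ with positive marginal $(\pi_i)$, and draw negatives and test nodes from $\pi$. Take $\mathbf M_{ij}=p_{ij}/\sqrt{\pi_i\pi_j}$, and scale row $i$ of the embedding and of the labels by $\sqrt{\pi_i}$ instead of $1/\sqrt N$. Appendix A then gives (3) with $\bar\phi=\sum_{i,j}p_{ij}\mathbb 1[y_i\ne y_j]$.

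## 6 Conclusion

The SP-GCL guarantee is a deterministic consequence of local optimality. A rank-one perturbation shows that every omitted direction has Rayleigh quotient at least $\lambda_{K+1}$. The labels have total Laplacian energy $\bar\phi$, so the part of them that the embedding misses has squared norm at most $\bar\phi/\lambda_{K+1}$.

## 7 Limitation and Future Work

- Like the original theorem, ours assumes an undirected transformed graph, although nearest-neighbor selection need not be symmetric. In general one can take $\mathbf M=(\widehat{\mathbf A}+\widehat{\mathbf A}^\top)/(2K_{pos})$, in which case $\lambda_1$ may be negative. The last line of the proof then gives $(\lambda_{K+1}-\lambda_1)\,\varepsilon\le\bar\phi-\lambda_1$ for the mean squared error $\varepsilon$.
- Neither theorem shows that $\bar\phi$ is small. That requires assumptions separating the classes.
- An encoder that cannot represent a local minimizer needs a different guarantee. Saunshi et al. (2022) study restricted function classes.

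## A Appendix: Detailed Proofs

### A.1 Proof of Lemma 1

With $\mathbf F=\mathbf Z/\sqrt N$, the loss in (2) equals $\|\mathbf M-\mathbf F\mathbf F^\top\|_F^2-\|\mathbf M\|_F^2$. At the local minimizer, put $\mathbf Q=\mathbf M-\mathbf F\mathbf F^\top$.

Take unit vectors $\mathbf u\in\mathbb R^N$ and $\mathbf a\in\mathbb R^K$, and let $\mathbf v=\mathbf F\mathbf a$. Replacing $\mathbf F$ by $\mathbf F+t\,\mathbf u\mathbf a^\top$ adds $\mathbf H=t(\mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top)+t^2\mathbf u\mathbf u^\top$ to $\mathbf F\mathbf F^\top$. The loss changes by

$$
\|\mathbf H\|_F^2-2\langle\mathbf Q,\mathbf H\rangle
=-4t\,\mathbf u^\top\mathbf Q\mathbf v
+2t^2\big(\|\mathbf v\|_2^2+(\mathbf u^\top\mathbf v)^2-\mathbf u^\top\mathbf Q\mathbf u\big)+O(t^3),
$$

which is nonnegative for all small $|t|$. So the coefficient of $t$ vanishes for all $\mathbf u$ and $\mathbf a$. This means $\mathbf Q\mathbf F=0$, which is (i). The coefficient of $t^2$ is then nonnegative. For $\mathbf u\in V^\perp$ we have $\mathbf u^\top\mathbf v=0$ and $\mathbf Q\mathbf u=\mathbf M\mathbf u$, which gives (ii). ∎

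### A.2 Proof of Theorem 1

By (i), the symmetric matrix $\mathbf M$ preserves $V$, and hence $V^\perp$. Its eigenvalues $1-\lambda_1\ge\dots\ge1-\lambda_N$ are therefore divided between these two spaces.

Suppose $\mathbf F\mathbf a=0$ for a unit vector $\mathbf a$. Then $\dim V<K$, and by (ii) no eigenvalue on $V^\perp$ is positive. This contradicts $1-\lambda_K>0$. So the columns of $\mathbf F$ are a basis of $V$, and (i) says that $\mathbf F^\top\mathbf F$ is the matrix of $\mathbf M|_V$ in this basis. By (ii), each of its $K$ eigenvalues is at least every eigenvalue of $\mathbf M$ on $V^\perp$. Thus

$$
\mathbf F^\top\mathbf F\succeq(1-\lambda_K)\mathbf I,
\qquad
\mathbf L\succeq\lambda_{K+1}\mathbf I\ \text{ on }V^\perp. \tag{4}
$$

Let $\mathbf Y$ have rows $\vec y_i^{\,\top}/\sqrt N$. Then $\|\mathbf Y\|_F=1$ and

$$
\langle\mathbf Y,\mathbf L\mathbf Y\rangle=1-\frac1N\sum_{i,j}\mathbf M_{ij}\mathbb 1[y_i=y_j]=\bar\phi.
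$$

Project the columns of $\mathbf Y$ onto $V$ to write $\mathbf Y=\mathbf F\mathbf B^*+\mathbf E$, with the columns of $\mathbf E$ in $V^\perp$. This $\mathbf B^*$ is the least-squares classifier, and its mean squared error is $\|\mathbf E\|_F^2$. Since $\mathbf L$ is positive semidefinite and preserves both spaces, (4) gives

$$
\begin{aligned}
1&=\|\mathbf F\mathbf B^*\|_F^2+\|\mathbf E\|_F^2\ \ge\ (1-\lambda_K)\|\mathbf B^*\|_F^2,\\
\bar\phi&=\langle\mathbf F\mathbf B^*,\mathbf L\mathbf F\mathbf B^*\rangle+\langle\mathbf E,\mathbf L\mathbf E\rangle\ \ge\ \lambda_{K+1}\|\mathbf E\|_F^2.
\end{aligned}
$$

These are the two inequalities in (3). ∎

## B Appendix: Other Readings of the Statement

These examples justify the conventions of Section 3 and are not used in the proof. In each, $\sigma$ is the identity and $c=R=\tau=1$. Features are determined by labels, and the labels of a node's other neighbors are independent with a law determined by its own label. The two assumptions of Wang et al. therefore hold. We fix $\delta'<1/2$ and let $n\to\infty$. All input degrees are at least $n$, while $\|\mathbf W\|_F^2\le4$ and $\lambda_{K+1}\ge1$, so the second term of (1) is $O(1/n)$.

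### B.1 The meaning of $\bar\phi$, and sharpness

The input graph consists of two disjoint $n$-cliques with self-loops. In the first, labels are independently $1$ or $2$ with probabilities $1/4$ and $3/4$. In the second, they are $3$ or $4$ with the same probabilities. Classes $1,2$ have feature $(1,0)$, and classes $3,4$ have feature $(0,1)$.

Take $K=2$, $K_{pos}=n$ and $\mathbf W=\sqrt2\,\mathbf I$. Each node selects its own clique, so $\lambda_2=0$ and $\lambda_3=1$. Since $\mathbf F\mathbf F^\top=\mathbf M$, the embedding is a global minimizer.

Let $p$ and $q$ be the observed proportions of classes $1$ and $3$ in their cliques. The best classifier outputs the mean label vector of each clique. Its error is

$$
p(1-p)+q(1-q)=\bar\phi,
$$

so the error bound in (3) is an equality.

Normalizing by $N^2$ replaces $\bar\phi$ in (1) by $\bar\phi/2$. Since $\bar\phi\to3/8$ in probability, (1) then fails with probability tending to one.

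If instead $\bar\phi$ is replaced by its expectation $\frac38(1-\frac1n)$, then (1) requires $\bar\phi-\mathbb E\bar\phi\le O(1/n)$. By the central limit theorem and the delta method, $\sqrt n(\bar\phi-\mathbb E\bar\phi)$ converges in law to $\mathcal N(0,3/32)$. So (1) fails with probability tending to $1/2>\delta'$.

### B.2 Minimizing only over network weights

The input graph consists of three disjoint $n$-cliques with self-loops, one for each class. The class features are unit vectors in $\mathbb R^2$ at mutual angles of $120^\circ$. Take $K=3$, $K_{pos}=n$ and $\mathbf W=\sqrt2\,[\,\mathbf I_2\ \ 0\,]$. Each node selects its own clique, so $\bar\phi=0$, $\lambda_3=0$ and $\lambda_4=1$.

Every network output has rank at most two. Let $s_1,s_2$ be the two largest eigenvalues of its matrix $\mathbf F^\top\mathbf F$. Since $\mathbf M\preceq\mathbf I$, its loss is at least $\sum_k(s_k^2-2s_k)\ge-2$. Our weights attain $-2$, because they give $s_1=s_2=1$ and $\mathbf M\mathbf F=\mathbf F$.

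However, $\mathbf Y^\top\mathbf Y=\mathbf I/3$, so the projection of $\mathbf Y$ onto any plane has squared norm at most $2/3$. Every classifier thus has error at least $1/3$, whereas the right side of (1) is $O(1/n)$.

### B.3 The endpoint $\lambda_K=1$

The input graph is complete on $N=2n$ nodes, with scalar features equal to $1$ and independent uniform binary labels. Take $K=N-1$ and $\mathbf W=(1,0,\dots,0)$. All similarities tie, so with $K_{pos}=n$ we may choose the transformed graph to be complete bipartite. Then $\lambda_K=1$ and $\lambda_{K+1}=2$.

Here $\mathbf M=\mathbf J-\mathbf S$, where $\mathbf J$ and $\mathbf S$ project onto the constant vector and the sign vector of the bipartition. For every $\mathbf G\succeq0$,

$$
\|\mathbf M-\mathbf G\|_F^2=\|\mathbf J-\mathbf G\|_F^2+2\langle\mathbf S,\mathbf G\rangle+1\ge1.
$$

Our embedding has $\mathbf F\mathbf F^\top=\mathbf J$ and is therefore a global minimizer. It is constant across nodes, so its least error tends in probability to $1/2$. The right side of (1) tends in probability to $1/4$.
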